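# Collisions and complexity in multi-velocity auction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous auction model of Carinci, Ferrari, Franceschini and Manelli, in which winners raise their bids and losers lower them, each at her own velocity. For one velocity, these authors give an explicit formula for the max-price. For two, they show that bids collide with the max-price finitely often. We determine how far both facts extend to $K\ge2$ velocities. For $N\ge 8K$ initial atoms of arbitrary masses, the largest possible number of collision times lies between $2^{K/8}N^2/50$ and $2^KN^2$. For $n\ge4K$ bids of equal mass and an integer number of winners, it is of order $nK$. We then prove that predicting the max-price is PSPACE-complete when half of the mass wins, $K$ is unrestricted, and masses, velocities and precision are given in binary. Thus no general extension of the formula can be evaluated in polynomial time unless P = PSPACE. For equal masses the problem is P-complete. The main tool is a group of fast bids that imposes a prescribed demand schedule on the slower ones and can be reloaded in a fixed number of steps.

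## 1 Introduction

Repeated auctions with many myopic participants can be treated as particle systems. The hope is that a scaling limit will be simple enough to solve, so that the price can be predicted without following the auction round by round.

In the model of Pinasco, Saintier and Kind [13], a buyer purchases the cheapest fraction $p$ of the offered mass in each round. Winners then raise their bids by a small amount, and losers lower theirs. Carinci, Ferrari, Franceschini and Manelli [4] solved the continuous limit. If $F$ is the initial distribution function, the highest winning bid $q_t$, called the max-price, satisfies
$$\int_{q_t-t}^{q_t+t}F(z)\,dz=2pt \tag{1}$$
until it reaches the boundary of $[0,1]$ [4, Theorem 2.2]. For a measure with finitely many atoms, (1) is a piecewise linear equation in one unknown.

The same paper lets each seller update at her own velocity. A slow bid can then separate from the max-price and collide with it again. The discrete model in [4] allows any number of velocities. The continuous one is written out for two, and its collision times are shown to be finite in number [4, Lemma 6.7]. We consider the continuous limit with any number of velocities and ask how many collisions there can be, and whether anything like (1) survives.

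The number of collisions depends on whether bids are counted individually or grouped into atoms. With $K\ge2$ velocities, the worst-case number of collision times obeys the following bounds (Theorems 2.3 and 4.1).

| Initial condition | Lower bound | Upper bound |
|---|---|---|
| at most $N$ atoms of arbitrary masses, $N\ge8K$ | $2^{K/8}N^2/50$ | $2^KN^2$ |
| at most $n$ unit masses, integer number of winners, $n\ge4K$ | $nK/8$ | $4nK$ |

Without a restriction on $K$, the worst cases are $2^{\Theta(N)}$ and $\Theta(n^2)$.

Many collisions do not by themselves exclude a formula. Our main result, Theorem 5.4, excludes an efficiently computable one unless P = PSPACE: predicting the max-price from a list of atoms is PSPACE-complete, already for $p=1/2$. The hard instances have many velocities, exponentially large masses and velocities, and an exponentially small tolerance. The problem becomes polynomial if $K$ is bounded, if the tolerance is inverse polynomial, or if the bids have unit mass. In the last case it is P-complete.

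Exponentially many events are known to occur for hard balls [3], for the Lasso path [11], and for equilibria of fluid queueing networks [6]. The recursive construction of Cominetti, Correa and Olver [6] is the closest in spirit to ours. PSPACE-hardness of prediction is known for the simplex method [8] and for online gradient descent [5], and NP-hardness for certain dynamic network flows [10]. The use of P-completeness as an obstruction to shortcuts in a particle model follows [12]. Those hardness proofs encode an instance in a network, a linear program, a data stream or a lattice pattern. In the auction, all bids lie on a line and interact through a single quantile.

Section 2 defines the model and proves the upper bounds. Section 3 shows how fast bids produce a time-dependent demand and how they can be reused. Section 4 constructs the examples with many collisions, and Section 5 treats prediction.

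## 2 Continuous multi-velocity model

### 2.1 Evolution

A *system* is a finite set of atoms $i=1,\dots,N$ with masses $m_i>0$ and velocities $v_i>0$. Its state is the vector of bids $b\in\mathbb R^N$. An integer mass $m_i$ represents $m_i$ sellers with the same bid and velocity. We write $m(A)$ for the mass of a set of atoms, $M$ for the total mass, and $\nu=\max_i v_i$.

The *demand* $\rho=(2p-1)M$ is the winning mass minus the losing mass. A vector $s\in[-1,1]^N$ is *admissible* at $b$ if $\sum_i m_is_i=\rho$ and, for some *threshold* $q$,
$$s_i=1\ \text{ if } b_i<q,\qquad s_i=-1\ \text{ if } b_i>q .$$
A *solution* with measurable demand $\rho(t)\in[-M,M]$ is a Lipschitz path such that $\dot b_i=v_is_i$, with $s(t)$ admissible for almost every $t$. If $s,s'$ have thresholds $q,q'$ at $b,b'$, then
$$q-b_i>q'-b_i'\quad\Longrightarrow\quad s_i\ge s_i' . \tag{2}$$

The *max-price* is the smallest bid $q$ with $m(\{i:b_i\le q\})\ge pM$. It is a threshold for every admissible vector, because the winning mass $\sum_i m_i(1+s_i)/2=pM$ is filled from the bottom. For fixed $p$, it is a 1-Lipschitz function of $b$ in the maximum norm.

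For $p\in\{0,1\}$, all bids move in the same direction at full speed. For constant $p\in(0,1)$, a solution is constructed as follows. Put $\chi(z)=\max(-1,\min(z,1))$. Let $G$ be the set of atoms at the max-price $q$, and $v_G$ their largest velocity. There is a unique $u\in(-v_G,v_G]$ with
$$\sum_{i\in G}m_i\,\chi(u/v_i)=\rho-m(\{b_i<q\})+m(\{b_i>q\}), \tag{3}$$
since the right side belongs to $(-m(G),m(G)]$. Set $s_i=\chi(u/v_i)$ on $G$. Atoms of $G$ with $v_i\ge|u|$ travel together at velocity $u$, and the others fall behind. The travelling group contains a fastest atom of $G$, which has $s_i>-1$, so the group remains at the max-price.

We keep these velocities until another atom reaches the max-price, and then apply (3) again. Such an arrival is a *collision*, and $\mathcal C$ denotes the set of collision times. For two velocities, (3) is the harmonic mean and separation rule of [4, Section 6.3]. Atoms of equal velocity that meet stay together forever.

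We work on $\mathbb R$. This agrees with the model on $[0,1]$ until the max-price reaches an endpoint. All our final examples have $p=1/2$, that is, $\rho=0$. In that case the highest bid never increases and the lowest never decreases, so the boundary plays no role.

The dynamics is unchanged by a translation of all bids, and by each of the scalings
$$(b,t)\mapsto(\lambda b,\lambda t),\qquad (v,t)\mapsto(\lambda v,t/\lambda),\qquad (m,\rho)\mapsto(\lambda m,\lambda\rho). \tag{4}$$
Any rational example with $\rho=0$ can therefore be given integer masses, integer velocities and bids in $[1/4,3/4]$.

### 2.2 Stability and the discrete model

The next two estimates are of a standard type for monotone evolutions [2, 7]. We use the norm
$$\|x\|=\sum_i\frac{m_i}{v_i}\,|x_i| .$$

**Lemma 2.1 (Stability).** *Solutions $b,b'$ of the same system with demands $\rho,\rho'$ satisfy*
$$\|b(t)-b'(t)\|\le\|b(0)-b'(0)\|+\int_0^t|\rho-\rho'| .$$
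*In particular, solutions are unique.*

*Proof.* Let $d=b-b'$. At almost every time, $s_i=s_i'$ for all $i$ with $d_i=0$. By symmetry, suppose that $q\ge q'$ at such a time. Then (2) gives $s_i\ge s_i'$ whenever $d_i<0$. Hence
$$\frac{d}{dt}\|d\|=\sum_im_i\operatorname{sign}(d_i)(s_i-s_i')\le\sum_im_i(s_i-s_i')=\rho-\rho'. \qquad\square$$

For constant demand, consider the scheme
$$x_i^{k+1}=x_i^k+\gamma v_is_i^k,\qquad s^k\text{ admissible at }x^k. \tag{5}$$
With unit masses and signs $\pm1$, this is the discrete multi-velocity model of [4]. The following lemma shows that our evolution is its limit for any number of velocities.

**Lemma 2.2 (Discrete approximation).** *Assume the masses are integers. Let $b$ be a solution with constant demand, and let $x(t)$ interpolate (5) linearly, with $x(k\gamma)=x^k$ and $x^0=b(0)$. Then*
$$\|x(t)-b(t)\|_\infty\le2\nu\sqrt{M\gamma t}.$$

*Proof.* By (2) and $\sum_i m_i(s_i^k-s_i)=0$, we have $\sum_im_i(s_i^k-s_i)(x_i^k-b_i)\le0$. During step $k$, also $|x_i(t)-x_i^k|\le\nu\gamma$. The derivative of $\sum_i(m_i/v_i)(x_i-b_i)^2$ is therefore at most $4M\nu\gamma$. Integrate and use $m_i/v_i\ge1/\nu$. $\square$

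### 2.3 Upper bounds on the number of collisions

**Theorem 2.3 (Number of collisions).** *Fix $p\in(0,1)$. For $N$ atoms with $K$ distinct velocities, rule (3) defines the solution for all times, and $|\mathcal C|\le2^KN^2$. For $n$ unit masses with $np\in\mathbb N$, we have $|\mathcal C|\le4nK$.*

*Proof.* We bound the length of any finite initial sequence of collision times. This also proves global existence.

Between collisions, call an atom *attached* if it is at the max-price and *free* otherwise. A free atom that becomes attached is *captured*. At a collision time, let $u^-$ and $u^+$ be the velocities of the max-price before and after. Let $A$ be the previously attached set, and let $X$ and $Y$ be the sets arriving from below and from above. Then $G=A\cup X\cup Y$, and
$$\sum_{i\in A}m_i\chi(u^-/v_i)+m(X)-m(Y)=\sum_{i\in G}m_i\chi(u^+/v_i). \tag{6}$$

**Step I.** We show that if $u^+>\max(u^-,0)$, then an atom of velocity at least $u^+$ is captured.

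Otherwise, every atom of $X$ is slower than $u^+$ and keeps $s_i=1$. No $s_i$ then decreases, so by (6) none changes. This forces $Y=\emptyset$ and $v_i\le u^-$ on $A$. All atoms of $G$ are thus slower than $u^+$, contradicting $|u^+|\le v_G$. Symmetrically, if $u^+<\min(u^-,0)$, an atom of velocity at least $|u^+|$ is captured.

**Step II.** Let $\nu_1>\dots>\nu_K$ be the velocities, with $N_k$ atoms of velocity $\nu_k$. Let $a_k$ count the times at which one of these atoms is captured. Let $e_k$ count the *$k$-escapes*, meaning the collision times at which
$$u^-\le\nu_k<u^+\qquad\text{or}\qquad u^+<-\nu_k\le u^- .$$
By Step I, $e_k\le a_1+\dots+a_{k-1}$.

Consider the number of distinct positions occupied by free atoms of velocity $\nu_k$. Initially it is at most $N_k$, and it decreases whenever such an atom is captured. It can increase only when attached atoms of velocity $\nu_k$ are released. This happens only at a $k$-escape, and the increase is at most one. Hence
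$$a_k\le N_k+e_k. \tag{7}$$
By induction, $a_1+\dots+a_k\le2^{k-1}N$, and so $e_k\le2^{K-2}N$.

Suppose an atom of velocity $\nu_k$ collides without being captured. Then $|u^+|>\nu_k$, and the atom falls behind for as long as $u$ stays in the same component of $\{|u|>\nu_k\}$. Another collision without capture therefore requires a new $k$-escape. Consequently,
$$|\mathcal C|\le\sum_ka_k+\sum_kN_k(e_k+1).$$
For $K\ge2$ this is at most $2^{K-1}N+N(2^{K-2}N+1)\le2^KN^2$. For $K=1$ it is at most $2N$.

**Step III.** Now assume unit masses and $np\in\mathbb N$. Then $r=\sum_{i\in A}\chi(u^-/v_i)$ is an integer with the sign of $u^-$. At a collision time, $\sum_i|s_i|$ decreases by
$$|r|+|X|+|Y|-\bigl|\,r+|X|-|Y|\,\bigr| ,$$
which is a nonnegative even integer. Call the time a *drop* if this number is positive. There are at most $n/2$ drops.

At any other collision time, either $Y=\emptyset$ and $u^-\ge0$, or $X=\emptyset$ and $u^-\le0$. In the first case the atoms of $X$ have caught up from below, so their velocities exceed $u^-$. Then (6) gives $u^+>u^-$. In the second case, likewise, $u^+<u^-$. In both cases $|u|$ increases without a reversal of direction, and Step I gives a capture.

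The drops divide time into at most $n/2+1$ intervals, and each contains at most one $k$-escape in its interior. Thus $e_k\le n+1$. By (7),
$$|\mathcal C|\le n/2+\sum_k a_k\le 3n/2+K(n+1)\le4nK. \qquad\square$$

## 3 Time-dependent demand from fast bids

Examples are easier to design when the demand may vary in time. In this section we remove that freedom by adding atoms.

### 3.1 Playing a demand schedule

A *letter* $(r,d)$, with $|r|\le M$ and $d>0$, prescribes demand $r$ for a time $d$. A *word* is a finite sequence of letters. A *run* $(S,x,\Omega)$ consists of a system, an initial state and a word. For a given run, we denote its solution by $b$, its number of letters by $J$ and its duration by $T$, and we set
$$R=1+\|x\|_\infty+3\nu T .$$

Consider a second run, on a system $S'\supset S$, with solution $b'$ and duration $T'$. It *simulates* the first *with error $E$* if there is a strictly increasing map $\phi:[0,T]\to[0,T']$, possibly discontinuous, such that $\phi(T)=T'$ and
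$$\bigl\|b'(\phi(t))|_S-b(t)\bigr\|\le E\quad(0\le t\le T),\qquad \bigl\|b'(T')-(b(T),0)\bigr\|\le E .$$
Here $(b(T),0)$ places all added atoms at $0$. Simulations compose, and their errors add.

For a word $\omega=(r_1,d_1)\cdots(r_\ell,d_\ell)$, put $r_{\ell+1}=0$ and $\tau_j=d_1+\dots+d_j$. The *switches* of $\omega$ are new atoms, one for each $j\le\ell$ with $r_{j+1}\ne r_j$. Switch $j$ has mass $\hat m_j>0$ and direction $\sigma_j\in\{-1,1\}$, defined by
$$\hat m_j\sigma_j=r_{j+1}-r_j .$$
Their total mass $\hat m$ is at most $2\ell M$.

**Lemma 3.1 (Playing a word).** *Let $(S,x,\Omega)$ be a run and $V\ge\nu$. Add the switches of $\Omega$, with any velocities $\hat v_j\ge V$ and initial bids $-\sigma_j\hat v_j\tau_j$. The enlarged system, with demand zero on $[0,T]$, simulates the run with $\phi(t)=t$ and error $3RJ\hat m/V$.*

*Proof.* Let $q_t$ be the max-price of the original run. It satisfies $|q_t|\le R$ and is $\nu$-Lipschitz during each letter. Define a comparison path $y$ that equals $b$ on $S$ and is given on the switches by
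$$y_j(t)=\begin{cases}-\sigma_j\bigl(R+\hat v_j(\tau_j-t)\bigr),&t<\tau_j,\\ q_t,&t\ge\tau_j.\end{cases} \tag{8}$$
During letter $l$, the path $y$ is an exact solution with threshold $q_t$ and demand
$$r_l+\sum_{j\ge l}\hat m_j\sigma_j+\dot q_t\sum_{j<l}\hat m_j/\hat v_j .$$
The first two terms cancel. The last has absolute value at most $\nu\hat m/V$.

Each $y_j$ starts within $R$ of the prescribed initial bid, jumps by at most $2R$ between letters, and ends within $R$ of $0$. Moving every switch by at most $z$ changes the state by at most $z\hat m/V$ in norm. Apply Lemma 2.1 during each letter and add these discrepancies. The total error is at most $(2RJ+\nu T)\hat m/V\le3RJ\hat m/V$. $\square$

### 3.2 Reloading the switches

After playing their word, the switches have essentially merged and their initial positions are lost. We can nevertheless reuse them by storing the times $\tau_j$ in their velocities. The switches are first carried upward as one group and then made to fall at their individual speeds. This spreads them into the required positions.

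Let $\omega$ have duration $D$. For its switches, define
$$\theta_j=\frac12-\frac{\sigma_j\tau_j}{4D}\in\Bigl[\frac14,\frac34\Bigr],\qquad \hat v_j=\frac V{\theta_j}. \tag{9}$$
The *call* of $\omega$ is the following word for the enlarged system:
$$\kappa=\bigl(-M,\,2D\bigr)\ \Bigl(M+\sum_j\hat m_j\theta_j,\,4D\Bigr)\ \bigl(-M-\hat m,\,2D\bigr)\ \bigl(0,\,D\bigr). \tag{10}$$
It has four letters, whatever the length of $\omega$, and it does not depend on $V$.

**Lemma 3.2 (Replaying a word).** *Let $(S,x,\Omega)$ be a run and $V\ge\nu$. Mark some disjoint copies of $\omega$ in $\Omega$. Add one set of switches of $\omega$, with velocities (9) and initial bids $0$, and replace each marked copy by $\kappa$. The resulting run simulates the original one with error $9RJ\hat m/V$.*

*Proof.* We again construct a piecewise solution $y$. During an unmarked letter, the old atoms follow $b$ and the switches sit at its max-price. The demand of $y$ then differs from the prescribed one by at most $\nu\hat m/V$.

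During a call, we define $y$ as follows, measuring $t$ from the start of each letter.

1. The old atoms fall at full speed. The switches rest at the threshold $-R$.
2. The old atoms rise at full speed. The switches travel at the threshold $R+Vt$, so switch $j$ has $s_j=V/\hat v_j=\theta_j$.
3. All atoms fall at full speed, the switches starting from $R+4DV$.
4. The old atoms follow $b$ along the marked copy of $\omega$, and the switches follow (8).

The old bids stay in $[-R,R]$, since $\|x\|_\infty+\nu T+2\nu D\le R$. Stages 1–3 are therefore exact solutions with the demands listed in (10). In these stages, old atom $i$ has net displacement $v_i(-2D+4D-2D)=0$. So the old coordinates of $y$ are continuous throughout.

At the end of stage 3, switch $j$ is at
$$R+\hat v_j(4D\theta_j-2D)=R-\sigma_j\hat v_j\tau_j .$$
This is within $2R$ of the starting point of (8). In stage 4, the demand of $y$ is within $\nu\hat m/V$ of zero, as in Lemma 3.1.

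The path $y$ has at most $4J$ pieces: one for each letter of $\Omega$, and three more for each marked copy. Each switch starts and ends within $R$ of $0$, and jumps by at most $2R$ between pieces. The demand is inexact for a total time of at most $T$. Lemma 2.1 thus bounds the error by
$$(8RJ+\nu T)\hat m/V\le9RJ\hat m/V .$$
The time change is $\phi(t)=t+8Dk(t)$, where $k(t)$ counts the marked copies starting strictly before $t$. $\square$

The system $S$ in Lemma 3.2 is arbitrary and may already contain switches. In particular, $\omega$ may itself contain calls.

## 4 Initial measures with many collisions

**Theorem 4.1 (Lower bounds).** *There are examples of each of the following kinds, with $p=1/2$, bids in $[0,1]$, and integer masses and velocities.*

*(a) For $K\ge2$ and $N\ge8K$: at most $N$ atoms, at most $K$ velocities, and $|\mathcal C|\ge2^{K/8}N^2/50$.*

*(b) For $N\ge10$: at most $N$ atoms and $|\mathcal C|\ge2^{(N-1)/8}$.*

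*(c) For $K\ge2$ and $n\ge4K$: an even number, at most $n$, of unit masses, at most $K$ velocities, and $|\mathcal C|\ge nK/8$.*

*Proof.* By (4), it suffices to give rational examples on the line with demand zero.

**Parts (a) and (b).** Fix integers $n\ge2$, $h\ge0$ and $g\ge1$. Begin with $n$ atoms of mass and velocity $1$, at positions $1,\dots,n$. Set
$$\omega_0=\bigl((n,1)(-n,1)\bigr)^4 .$$
Under the word $\omega_0^{\,2^hg}$, these atoms move rigidly up and down by one unit, completing $4\cdot2^hg$ cycles.

For $k=1,\dots,h$, use Lemma 3.2 to replace every copy of $\omega_{k-1}$ by its call $\kappa_k$, and put $\omega_k=\kappa_k\kappa_k$. After step $k$, the whole word is $\omega_k^{\,2^{h-k}g}$. Each $\omega_k$ has eight letters, so each step adds at most eight atoms. Finally, apply Lemma 3.1 to $\omega_h^{\,g}$, giving all its switches the same velocity. Choose the successive values of $V$ so large that the total error is at most $1/4$.

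The final system has demand zero, at most $n+8h+8g$ atoms, and at most $8h+2$ velocities. Its original $n$ atoms never meet. Indeed, two that met would stay together, whereas their final positions are distinct. Hence $b_1<\dots<b_n$ throughout the run.

During the upward half of a simulated cycle, $b_n$ gains at least $1/2$, so $q_t\ge b_n$ at some moment. During the downward half, $b_1$ loses at least $1/2$, so $q_t\le b_1$ at some moment. Between these moments, the continuous function $q_t$ meets $b_{n-1},\dots,b_1$ at distinct first hitting times. Therefore
$$|\mathcal C|\ge4\cdot2^hg\,(n-1).$$

For (a), take $h=\lfloor(K-2)/8\rfloor$, $g=\lfloor N/16\rfloor$ and $n=N-8h-8g$. Then $h\ge(K-9)/8$, $g\ge N/32$ and $n-1\ge3N/8$, which gives the bound. For (b), take $n=2$, $g=1$ and $h=\lfloor(N-10)/8\rfloor$.

**Part (c).** Put $k=K-1$. Place $k$ unit masses at $0$, with distinct rational velocities in $[1,1+1/k]$. The letter $(k,1)$ spreads them out in order of velocity. Next apply demand $k-1$. When the $j$ fastest atoms are attached and the others lie below, the max-price has velocity
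$$u=\frac{j-1}{\sum_{i\text{ attached}}1/v_i}\le\frac{(j-1)(1+1/k)}{j}<1 .$$
Thus no atom is released, and the lower atoms are captured one at a time. Choose a rational $d$ larger than the time needed for all these captures.

Under the word $\bigl((k,1)(k-1,d)\bigr)^g$, the trajectory has at least $gk$ breakpoints. Each cycle contributes one change of demand and $k-1$ captures. Surround these breakpoints by disjoint intervals. On each interval, the trajectory has positive uniform distance from the space of affine paths.

Apply Lemma 3.1 with a single switch velocity, so large that the error is less than all these distances. The resulting solution is affine on none of the intervals. Its demand is constant, so each interval contains a collision time.

The switches have integer masses with sum $(2g-1)+(k-1)$. Splitting them into unit masses gives $2g+2k-2$ bids in all. With $g=\lfloor n/2\rfloor-k+1\ge n/4$, we obtain at most $n$ bids and $|\mathcal C|\ge gk\ge nK/8$. $\square$

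**Remark 4.2.** For $h=0$ and $n=2$, the first construction has two velocities, and one slow bid collides at least $4g$ times. So the count of two collisions per slow bid, used in the proof of [4, Lemma 6.12], does not hold in general. The finiteness asserted by that lemma is correct.

## 5 Predicting the max-price

We consider the following problem.

> **MAX-PRICE.** The input is a list of atoms with rational bids in $[0,1]$ and positive integer masses and velocities, together with rationals $T\ge0$ and $q^-<q^+$. All numbers are written in binary, and $p=1/2$. Given that $q_T\le q^-$ or $q_T\ge q^+$, decide which holds.

For one velocity, (1) solves this problem in polynomial time. To prove hardness in general, we first compute with a time-dependent demand and then apply Section 3.

### 5.1 Bids as registers

A *register system* consists of $n$ unit masses with velocities $w_i=\Lambda^{i-1}$, where $\Lambda\ge2$ is a power of two.

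**Lemma 5.1 (Translations).** *For $a\in\mathbb Q^n$ and $B>0$, there is a word of at most $n+3$ letters that sends every state $x$ with $\|x\|_\infty\le B$ to $x+a$.*

*Proof.* Put $\xi_i=a_i/w_i$. Define $c_k=(\xi_k-\xi_{k+1})/2$ for $k<n$, and $c_n=(\xi_1+\xi_n)/2$. Then
$$\xi_i=\sum_{k\ge i}c_k-\sum_{k<i}c_k. \tag{11}$$
Let $H=2B+1+2w_n\sum_{k<n}|c_k|$, and apply the following letters.

1. First $(n,H)$, and then $(2k-n,c_k)$ for each $k<n$ with $c_k>0$.
2. Next $(-n,2H)$, and then $(n-2k,|c_k|)$ for each $k<n$ with $c_k<0$.
3. Finally $(n,H)$, and then $(n\operatorname{sign}c_n,|c_n|)$ if $c_n\ne0$.

By the choice of $H$, the bids are strictly increasing in $i$ during the $c_k$-letters of stage 1, and strictly decreasing during those of stage 2. In all cases, the letter associated with $c_k$ moves atom $i$ by $w_ic_k$ if $i\le k$, and by $-w_ic_k$ otherwise. The three letters involving $H$ cancel. By (11), the total displacement is $a$. $\square$

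A *program* is a finite sequence of instructions of the forms
$$x\leftarrow x+a\ \ (a\in\mathbb Z^n),\qquad x_j\leftarrow\max(x_j,x_i),\qquad x_j\leftarrow\min(x_j,x_i),$$
where always $i<j$. A maximum followed by a minimum implements the copy $x_j\leftarrow x_i$.

**Lemma 5.2 (Programs).** *Each instruction can be assigned a word of $O(n)$ letters so that the following holds. Suppose a program executes $I$ instructions and keeps all registers in $[0,3]$, and let $\Lambda\ge80I$. Then the concatenation of the assigned words reproduces the final state of the program within $1/10$ in the maximum norm.*

*Proof.* Translations are given by Lemma 5.1. For $i\ne j$, let $P_{ij}$ leave $x$ unchanged if $x_i\le x_j$. Otherwise, let it replace both coordinates by
$$\frac{x_i/w_i+x_j/w_j}{1/w_i+1/w_j}. \tag{12}$$

We implement $P_{ij}$ exactly on $\{\|x\|_\infty\le4\}$. Translate $x_i$ by $-5w_i$, $x_j$ by $5w_j$, and all other bids by $10w_n+10$. Then apply the letter $(2-n,5)$. The other bids fall at full speed and remain above the pair. Atom $i$ starts below atom $j$, and the two approach each other.

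If originally $x_i\le x_j$, they end at their original positions. Otherwise they meet and stop. The meeting point is (12), because $x_i/w_i+x_j/w_j$ has been preserved throughout. A second translation, independent of $x$, restores the other bids.

For $i<j$, the mean (12) is within $8/\Lambda$ of $x_i$. Hence $P_{ij}$ performs the maximum instruction, and $P_{ji}$ the minimum instruction, with error at most $8/\Lambda$. Exact instructions are 1-Lipschitz in the maximum norm. By induction, the accumulated error is at most $8I/\Lambda\le1/10$, and the bound $\|x\|_\infty\le4$ holds before each instruction. $\square$

### 5.2 Reading a register from the max-price

The norm $\|\cdot\|$ gives little weight to fast atoms, although their masses affect the quantile. A separate argument is therefore needed to locate the max-price.

**Lemma 5.3 (Reading the output).** *Consider a system of $N$ atoms with demand zero that contains $n$ registers, with $n$ odd. Let $Z$ consist of one output register and all atoms that are not registers. Let $y$ be a state in which $Z$ sits at a point $c$, half of the other registers lie at or above $c+w_n+1$, and half lie at or below $c-w_n-1$. If*
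$$\|b(T_0)-y\|\le\eta:=\min\Bigl\{\frac1{10w_n},\ \frac{\min_im_i}{3(2^NN^2+1)}\Bigr\},$$
*then $|q_{T_0+1}-c|\le1/10$.*

*Proof.* In the solution started from $y$, the set $Z$ rests at $c$ for one unit of time. The other registers approach it but remain at distance at least $1$. By Lemma 2.1, $b$ stays within $\eta$ of this solution on $[T_0,T_0+1]$. In particular, each register is within $1/10$ of its comparison position, so no other register reaches the output register.

By Theorem 2.3, there is a subinterval of length at least $1/(2^NN^2+1)$ on which all $s_i$ are constant. For $i\in Z$, comparing its endpoints gives
$$m_i|s_i|/(2^NN^2+1)\le2\eta ,$$
so $|s_i|<1$. All atoms of $Z$ are therefore at the max-price on that subinterval. The remaining masses above and below are equal. By (3), $Z$ rests at the max-price until another register arrives, which does not happen by time $T_0+1$. $\square$

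### 5.3 Complexity of prediction

We use two classical results. Deciding the truth of a quantified Boolean formula in conjunctive normal form, with at most three literals per clause, is PSPACE-complete [14]. Evaluating a monotone Boolean circuit with two inputs per gate is P-complete under logarithmic-space reductions [9].

**Theorem 5.4 (Complexity of the max-price).**

*(a) MAX-PRICE is PSPACE-complete under polynomial-time many-one reductions.*

*(b) Restricted to an even number of unit masses, it is P-complete under logarithmic-space reductions.*

*(c) With $K$ velocities, it can be solved in time polynomial in $2^K$ and the input length.*

*Proof.* **Step I. Algorithms.** Run (5) with $\gamma=T/L$. Choose the integer $L$ so large that the error in Lemma 2.2 is less than $(q^+-q^-)/3$. It has polynomial bit length. Obtain each $s^k$ by sorting the bids and filling the winning mass from the bottom. All iterates then have a common denominator of polynomial length. We store only the current state and a counter, so MAX-PRICE is in PSPACE.

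Alternatively, follow (3) exactly from collision to collision. Each velocity $u$ is a rational of polynomial length, determined by the masses, the velocities and the current order of the bids. Each waiting time is a difference of bids divided by a difference of velocities. Every collision therefore adds only polynomially many bits to a common denominator of the time and the bids. Theorem 2.3 now gives (c) and membership in P in (b).

**Step II. A program for a quantified formula.** Consider a formula
$$Q_hz_h\cdots Q_1z_1\ \varphi(z_1,\dots,z_h),$$
where $\varphi$ has $C$ clauses. We evaluate it by the usual depth-first recursion. Use the registers $x_1,\dots,x_C,y_0,\dots,y_h$, in this order. If needed, add an unused register to make their number $n$ odd.

Register $x_i$ holds the number of true literals in clause $i$. Initially all variables and all $y_k$ are zero. Changing $z_k$ from $0$ to $1$ adds a fixed integer vector $a^k$ to the registers.

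Let the program $\pi_0$ set $y_0$ to $\min_i x_i$. For $k\ge1$, let
$$\pi_k=\pi_{k-1}\,\alpha_k\,\pi_{k-1}\,\beta_k .$$
Here $\alpha_k$ copies $y_{k-1}$ into $y_k$ and adds $a^k$. The program $\beta_k$ replaces $y_k$ by $\max(y_k,y_{k-1})$ if $Q_k=\exists$, or by $\min(y_k,y_{k-1})$ if $Q_k=\forall$, and then adds $-a^k$.

Suppose $\pi_k$ starts with $z_1=\dots=z_k=0$. By induction, it restores the clause counters and does not change $y_l$ for $l>k$. It leaves an integer in $y_k$ that is positive exactly when $Q_kz_k\cdots Q_1z_1\varphi$ holds for the current values of the remaining variables. All registers stay in $[0,3]$.

The program $\pi_h$ executes $I\le2^h(C+6)$ instructions. Let $\Lambda$ be the least power of two that is at least $80\cdot2^h(C+6)$. Let $\zeta$ be a word, given by Lemma 5.1 with $B=4$, that fixes $y_h$ and translates half of the other registers by $w_n+9$ and half by $-(w_n+9)$. Let $\Omega_0$ be the word of $\pi_h$ followed by $\zeta$.

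By Lemma 5.2, $\Omega_0$ leaves the registers arranged as in Lemma 5.3, with output register $y_h$. The output value $c$ satisfies $|c|\le4$, and
$$c\ge9/10\ \text{ if the formula is true},\qquad c\le1/10\ \text{ if it is false}. \tag{13}$$

**Step III. Making the demand constant.** Identify $\alpha_k$ and $\beta_k$ with their words, and let $\omega_0$ be the word of $\pi_0$. For $k=1,\dots,h$, apply Lemma 3.2 to the copies of $\omega_{k-1}$ in $\Omega_{k-1}$ that stand for the executions of $\pi_{k-1}$. Denote the call by $\kappa_k$ and the new word by $\Omega_k$. In $\Omega_k$, each execution of $\pi_k$ is represented by
$$\omega_k=\kappa_k\,\alpha_k\,\kappa_k\,\beta_k .$$
In particular, $\Omega_h=\omega_h\zeta$ has polynomially many letters. Apply Lemma 3.1 to it. We obtain a system with demand zero and polynomially many atoms. Let $T_0$ be the duration of $\Omega_h$.

The number and masses of the atoms do not depend on the parameters $V$, so neither does $\eta$ in Lemma 5.3. Choose these parameters successively so that
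$$V\ge\nu,\qquad 9RJ\hat m/V\le\frac{\eta}{2(h+1)} \tag{14}$$
at each of the $h+1$ steps. At time $T_0$, the state is then within $\eta/2$ of the final register state of Step II, with all switches at $0$. Moving all switches from $0$ to $c$ costs at most the sum of $4\hat m/V$ over the steps, which is at most $\eta/2$. By Lemma 5.3 and (13),
$$q_{T_0+1}\ge4/5\ \text{ if the formula is true},\qquad q_{T_0+1}\le1/5\ \text{ if it is false}.$$

**Step IV. Size of the reduction.** The words $\omega_0,\alpha_k,\beta_k,\zeta$ are explicit and have polynomial bit length. Each $\omega_k$ has at most $\ell$ letters, for a polynomial $\ell$.

One application of Lemma 3.2 multiplies the total mass by at most $2\ell+1$ and the total duration by at most $9$. It introduces no new denominators in the durations. It multiplies a common denominator of the masses and demands by a common denominator of the $\theta_j$, which has polynomial length. Thus all masses, demands and durations, and also $\eta$, have polynomial bit length.

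The letter counts and durations of the long words $\Omega_k$ also have polynomial bit length. They are computed from the recursion without writing these words out. Since $R\le 4+3\nu T$ at each step, (14) can be met by a power of two $V$ with $\log_2(V/\nu)$ bounded by a fixed polynomial. The new velocities are at most $4V$. After $h+1$ steps, all velocities and initial bids still have polynomial bit length. Rescaling by (4) completes the proof of (a).

**Step V. Unit masses.** Given a monotone circuit, use one register for each input and gate, in topological order, and pad to an odd number $n$. The input registers start at their values $0$ or $1$, and the others at $0$. Each gate is evaluated by a copy followed by a maximum or a minimum.

Append $\zeta$ for the output gate. The resulting word has polynomial length, so we can apply Lemmas 3.1 and 5.3 directly, as in Step III with $h=0$. All demands are integers in $[-n,n]$, so all switch masses are integers at most $2n$. Replacing each atom of mass $m$ by $2m$ identical unit masses gives an even, polynomial number of bids with the same max-price.

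Take $\Lambda$, $V$ and the final spatial scale to be powers of two with polynomially bounded exponents. Every number in the instance is then a dyadic rational, obtained by a bounded nesting of iterated sums, absolute values and binary products. These operations can be performed in logarithmic space. This proves (b). $\square$

**Remark 5.5.** The hardness in (a) also holds for the discrete model of [4], with multiplicities and the number of rounds given in binary. Place the hard instance in $[1/4,3/4]$, make its total mass even, and let $1/\gamma$ be a large multiple of all denominators. By Lemma 2.2, a choice of polynomial bit length keeps the discrete bids away from the boundary and preserves a gap between the two answers.

### 5.4 Moderate precision

An exponentially small tolerance is used in Theorem 5.4(a). For inverse polynomial tolerance, it is enough to iterate a weighted version of (1).

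We use the following theorem of Crandall and Liggett [7]. Let $\mathcal A$ be a set-valued operator on a Banach space. Suppose that $\mathcal J_\delta=(\mathrm{Id}+\delta\mathcal A)^{-1}$ is everywhere defined, single-valued and 1-Lipschitz for every $\delta>0$. Then Lipschitz solutions of $\dot b\in-\mathcal Ab$ depend 1-Lipschitz continuously on their initial state $x$, and
$$\bigl|b(t)-\mathcal J_{t/L}^{\,L}x\bigr|\le\frac{2t}{\sqrt L}\,\inf_{y\in\mathcal Ax}|y| . \tag{15}$$

**Proposition 5.6 (Approximation).** *For the inputs of MAX-PRICE, $q_T$ can be computed within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Use the maximum norm, and let $\mathcal Az$ consist of the vectors $-(v_is_i)_i$ with $s$ admissible at $z$. Given $x$, solve the piecewise linear equation
$$\sum_im_is_i=0,\qquad s_i=\chi\Bigl(\frac{q-x_i}{\delta v_i}\Bigr),$$
for $q$, and put $z_i=x_i+\delta v_is_i$. Then $x\in z+\delta\mathcal Az$, so $\mathcal J_\delta$ is everywhere defined and can be evaluated in polynomial time.

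Now take any $z\in\mathcal J_\delta x$ and $z'\in\mathcal J_\delta x'$, with signs $s,s'$ and thresholds $q,q'$. Let $U$ be the set of indices maximizing $z_i-z_i'$. If $s_i>s_i'$ throughout $U$, then (2) gives $q-q'\ge\max_i(z_i-z_i')$, and hence $s_j\ge s_j'$ outside $U$. This contradicts the equality of the demands. So some $i\in U$ has $z_i-z_i'\le x_i-x_i'$. By symmetry, $\mathcal J_\delta$ is single-valued and 1-Lipschitz.

We bound the speeds by the scaling argument of Bénilan and Crandall [1]. Write $b(t;x)$ for the solution started at $x\in[0,1]^N$. By (4), $b(\lambda t;\lambda x)=\lambda b(t;x)$. For $\lambda>1$, it follows that
$$\|b(\lambda t;x)-b(t;x)\|_\infty\le(\lambda-1)\bigl(\|x\|_\infty+\|b(t;x)\|_\infty\bigr)\le2(\lambda-1).$$
The right derivative at time $t$ thus has norm at most $2/t$. By (15), $L$ applications of $\mathcal J_{t/L}$ advance the solution from $t$ to $2t$ with error at most $4/\sqrt L$.

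Choose the least integer $g\ge1$ with $2^{-g}T\nu\le\varepsilon/3$. Approximate $b(2^{-g}T)$ by $x$, and double the time $g$ times, using $L=\lceil(12g/\varepsilon)^2\rceil$. Round after each application with error at most $\varepsilon/(3gL)$. All the exact maps are 1-Lipschitz, so the final state is within $\varepsilon$ of $b(T)$. Its max-price is therefore within $\varepsilon$ of $q_T$. $\square$

## References

[1] P. Bénilan and M. G. Crandall. Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*, Johns Hopkins University Press, 1981.

[2] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[3] D. Burago and S. Ivanov. Examples of exponentially many collisions in a hard ball system. *Ergodic Theory and Dynamical Systems* 41, 2021.

[4] G. Carinci, P. A. Ferrari, C. Franceschini and N. Manelli. Continuous auction models. arXiv:2609.27645, 2026.

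[5] V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

[6] R. Cominetti, J. Correa and N. Olver. Long term behavior of dynamic equilibria in fluid queuing networks. arXiv:2112.10412.

[7] M. G. Crandall and T. M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *American Journal of Mathematics* 93, 1971.

[8] J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

[9] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.

[10] L. Graf and T. Harks. A finite time combinatorial algorithm for instantaneous dynamic equilibrium flows. arXiv:2007.07808.

[11] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[12] C. Moore and M. Nilsson. The computational complexity of sandpiles. *Journal of Statistical Physics* 96, 1999.

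[13] J. P. Pinasco, N. Saintier and M. Kind. Learning, mean field approximations, and phase transitions in auction models. *Dynamic Games and Applications* 14, 2024.

[14] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
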